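# Bias limits for M-estimation of expectile-based conditional tail moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xiong and Peng (2023) estimate an extreme conditional expectile, and the tail moment above it, by a function of finitely many minimizers of a kernel-weighted loss. Their limit theorem requires the second-order tail term $A_n$ to be negligible. We ask how far another loss with $d$ parameters, followed by an arbitrary correction, can reduce this bias. We work on an $N$-parameter family of perturbed Pareto laws, and put $N_*=N-1$ for moment order $k\neq1$ and $N_*=N$ for $k=1$. For smooth nondegenerate losses with $2\le d<N_*$, the worst bias of the pair is at least of order $A_n^d$, and this order is attained locally on the family. For the tail moment alone and $d<N_*-1$, we prove the weaker bound $A_n^{d^2+1}$. At a fixed level, exact recovery of the tail moment needs $N_*$ parameters whenever the minimizer is continuous or identifiable, or the expected loss is convex. Locally, $N_*$ parameters suffice. The bounds do not apply to two-step estimators.

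**Keywords.** Expectiles; Conditional tail moment; Bias reduction; M-estimation; Elicitation complexity

**AMS Subject Classification.** Primary 62G32; Secondary 62C99, 52A41.

## 1 Introduction

Let $Y$ have a finite mean. Its $\alpha$-expectile (Newey and Powell, 1987) is
$$e(\alpha)=\arg\min_{r\in\mathbb R}\mathbb E\big(\eta_\alpha(Y-r)-\eta_\alpha(Y)\big),\qquad \eta_\alpha(y)=|\alpha-\mathbb I_{\{y\le0\}}|\,y^2 .$$
The mean of $Y$ above $e(\alpha)$ appears in Taylor (2008) and Daouia et al. (2020). For a covariate $X\in\mathbb R^p$, Xiong and Peng (2023) introduced
$$\mathrm{RECTM}_k(\alpha|x)=\mathbb E[Y^k\mid Y>e(\alpha|x),\,X=x].$$
They estimate it from a kernel mean and $J$ of the kernel expectiles of Girard et al. (2022). Write $q_n=\sqrt{nh_n^p(1-\alpha_n)}$, where $h_n$ is the bandwidth, and let $A$ be the second-order auxiliary function of the tail. Their joint limit theorem for the expectile and the tail moment assumes
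$$q_n\,A\big((1-\alpha_n)^{-1}|x\big)\to0. \tag{1.1}$$

The aim of this paper is to find how far (1.1) can be relaxed by estimators of the same kind, namely
$$\psi_n(\hat r_n),\qquad \hat r_n=\arg\min_{r}\sum_{i=1}^nK\Big(\frac{x-X_i}{h_n}\Big)L_n(r,Y_i),\qquad r\in\mathbb R^d. \tag{1.2}$$
Here $L_n$ is a loss, and the link $\psi_n$ contains any bias correction.

Whether (1.2) can have no bias at the population level is a question of elicitation complexity (Frongillo and Kash, 2021). If the threshold is a quantile, then $d=2$ suffices by Fissler and Ziegel (2016); see Fissler et al. (2024) for other quantile-based tail measures. Fissler and Hoga (2024) showed that a pair identified by two equations need not minimize any two-parameter loss. The closest work is Jia (2026). It shows that the $m$-th central moment, also identified by two equations, needs exactly $m$ identifiable parameters on an outcome space of $m+1$ points. These results concern exact recovery. To our knowledge, neither the complexity of $\mathrm{RECTM}_k$ nor the bias that remains with too few parameters has been determined.

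Our proofs use the symmetry of the Hessian of an expected loss, as in Osband (1985) and Fissler and Ziegel (2016). They also use the flats of convex losses (Finocchiaro et al., 2021) and a nonsmooth form of the classical ruling of functions with degenerate Hessian (Hartman and Nirenberg, 1959).

As in Hall and Welsh (1984), the lower bounds come from perturbations of a Pareto law. Fix $\gamma\in(0,1)$, $k\in(0,1/\gamma)$, $\rho<0$ and $N\ge3$, and put
$$N_*=N-1\ \text{ if }k\ne1,\qquad N_*=N\ \text{ if }k=1.$$
Let $\alpha_n\in(1/2,1)$ converge to a limit in $(1/2,1]$. Constant levels are allowed. Let $e_n$ be the $\alpha_n$-expectile of the law with survival function $y^{-1/\gamma}$, $y\ge1$. It exceeds the mean $1/(1-\gamma)$. With $z_0=1-\gamma/2$, choose smooth functions $\varphi_1,\dots,\varphi_N$ such that
$$\varphi_j=0\text{ on }(0,1-\gamma],\qquad \varphi_j(z)=z^{j\rho/\gamma}\text{ for }z\ge z_0,\qquad \int_0^\infty z^{-1/\gamma}\varphi_j(z)\,dz=0 .$$
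Define
$$\bar F_{n,\theta}(y)=y^{-1/\gamma}\Big(1+\sum_{j=1}^N\theta_j\varphi_j(y/e_n)\Big),\qquad y\ge1. \tag{1.3}$$

Let $\Theta\subset\mathbb R^N$ be a small open ball about $0$, independent of $n$. For $\theta\in\Theta$, these laws have smooth positive densities on $(1,\infty)$, mean $1/(1-\gamma)$, and expectile above $z_0e_n$. They satisfy the von Mises condition and, when $\theta_1\ne0$, the second-order condition with parameter $\rho$. Put $A_n=(1-\alpha_n)^{-\rho}$. Since $e_n\asymp(1-\alpha_n)^{-\gamma}$, the laws with $|\theta|\le A_n$ lie in one Hall class,
$$|y^{1/\gamma}\bar F(y)-1|\le Cy^{\rho/\gamma}.$$

We take $Y\sim F_{n,\theta}$ independent of $X$, so that there is no smoothing bias. The targets are
$$t_n(\theta)=e(\alpha_n|x)/e_n,\qquad c_n(\theta)=\mathrm{RECTM}_k(\alpha_n|x)/e_n^k .$$
Both are bounded away from $0$ and $\infty$, so their absolute and relative errors are comparable. Write $R_n(r,\theta)=\mathbb E_{n,\theta}L_n(r,Y)$, which is affine in $\theta$.

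**Assumption R.** On a neighbourhood of some $r_*\in\mathbb R^d$ and for each $\theta\in\Theta$, the functions $R_n(\cdot,\theta)-R_n(r_*,\theta)$ are smooth and converge uniformly, with all derivatives, to a function $R(\cdot,\theta)$. At $(r_*,0)$ we have $\nabla_rR=0$, $\nabla_r^2R$ is positive definite, and $\nabla_\theta\nabla_rR$ has rank $d$.

The rank condition excludes redundant parameters. For large $n$ and small $\theta$, the function $R_n(\cdot,\theta)$ has a unique critical point $r_n(\theta)$ near $r_*$. It is a local minimizer, and a global one if $R_n(\cdot,\theta)$ is convex. By the *bias* of (1.2) we mean $\psi_n(r_n(\theta))-(t_n,c_n)(\theta)$.

Section 2 gives the results, Section 3 applies them to the estimator of Xiong and Peng, and Section 4 contains the lemmas and proofs.

## 2 Main results

We begin with the lower bound. It puts no condition on the link.

**Theorem 2.1.** *Let $2\le d<N_*$ and let Assumption R hold. There are $C,\varepsilon_0>0$ and $n_0$ such that, for $n\ge n_0$, $0<\varepsilon\le\varepsilon_0$ and every function $\psi=(\psi_1,\psi_2)$,*
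$$\sup_{|\theta|\le\varepsilon}\big|\psi(r_n(\theta))-(t_n,c_n)(\theta)\big|\ge C\varepsilon^d. \tag{2.1}$$
*If $d<N_*-1$, then also*
$$\sup_{|\theta|\le\varepsilon}\big|\psi_2(r_n(\theta))-c_n(\theta)\big|\ge C\varepsilon^{d^2+1}. \tag{2.2}$$

The exponent in (2.1) is exact.

**Theorem 2.2.** *Let $2\le d\le N_*$. There are losses $L_n$, defined for $r$ in a fixed closed ball, bounded in $y$ and satisfying Assumption R, and analytic links $\psi_n$, with the following property. For large $n$ and all $\theta$ in a fixed neighbourhood of $0$, the function $R_n(\cdot,\theta)$ is strongly convex and*
$$\big|\psi_n(r_n(\theta))-(t_n,c_n)(\theta)\big|\le C'|\theta|^d .$$
*If $d=N_*$, the left side is zero.*

**Remark 2.1.** The lower bounds hold on every class containing the laws involved. The upper bound is local, uses $\gamma$ and $\rho$, and is claimed only on the family (1.3). If the expectile is a function of $r_n(\theta)$, then (2.1) bounds the bias of the tail moment itself. Without this requirement, the best exponent for the tail moment lies between $d$ and $d^2+1$, and we do not determine it.

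The two theorems give the condition that replaces (1.1).

**Corollary 2.1.** *Let $2\le d<N_*$, $\alpha_n\to1$, $h_n\to0$ and $q_n\to\infty$. Let $K$ be a bounded, compactly supported density, and let $X$ have a density that is continuous and positive at $x$. Consider the statement*
$$q_n\big(\psi_n(\hat r_n)-(t_n,c_n)(\theta_n)\big)\text{ has a centred normal limit whenever }|\theta_n|\le A_n. \tag{2.3}$$

*(i) Let Assumption R hold, and let $q_n(\psi_n(\hat r_n)-\psi_n(r_n(\theta_n)))$ have a centred normal limit whenever $|\theta_n|\le A_n$. Then (2.3) implies $q_nA_n^d\to0$.*

*(ii) For the losses and links constructed in the proof of Theorem 2.2, $q_nA_n^d\to0$ implies (2.3).*

Next we show that nonsmooth or degenerate losses cannot remove the bias either, even if the expectile is not reported. Fix $\alpha\in(1/2,1)$ and drop the index $n$.

**Theorem 2.3.** *Let $\Theta_0\subset\Theta$ be an open ball. Let $L$ be a loss on $\mathcal R\subset\mathbb R^d$ whose expectation is finite and has a unique minimizer $\Gamma(\theta)$ for each $\theta\in\Theta_0$. Suppose that $c=\psi\circ\Gamma$ on $\Theta_0$ for some function $\psi$, and that one of the following holds:*

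*(a) $\Gamma$ is continuous;*

*(b) $\Gamma$ is identifiable: for some integrable $\mathbb R^d$-valued $I$ and all $r\in\Gamma(\Theta_0)$, we have $\mathbb E_\theta I(r,Y)=0$ if and only if $\Gamma(\theta)=r$;*

*(c) $\mathcal R$ is convex, and the expected loss is convex in $r$ for each $\theta\in\Theta_0$.*

*Then $d\ge N_*$. On every sufficiently small ball about $0$, the value $d=N_*$ is attained by a loss satisfying (a), (b) and (c).*

Since $N$ is arbitrary, and $\Theta_0$ may be chosen inside $\{\theta_1\ne0\}$, we obtain the following.

**Corollary 2.2.** *Consider all laws with a smooth positive density on $(1,\infty)$ that satisfy the von Mises and second-order conditions with parameters $\gamma,\rho$. On this class, for any $\alpha\in(1/2,1)$ and $k\in(0,1/\gamma)$, the tail moment is not a function of the unique minimizer of any finite-dimensional expected loss satisfying (a), (b) or (c). Here (a) means continuity on finite-dimensional mixture families.*

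**Remark 2.2.** Some condition like (a)–(c) is needed, since one real number can encode all of $\theta$. The obstruction is specific to minimizing a single loss. The pair $(t,c)$ solves the two estimating equations (4.1) below, so estimating the expectile first and then averaging $Y^k$ above it has no bias in our sense.

## 3 Application to the estimator of Xiong and Peng

Let $\alpha_n\to1$, $J\ge2$, $N\ge J+2$ and $1=\tau_1>\dots>\tau_J>0$. Put $\alpha_{n,j}=1-\tau_j(1-\alpha_n)$. The $J$ expectiles used by Xiong and Peng, divided by $e_n$, minimize
$$L_n(r,y)=\frac1{1-\alpha_n}\sum_{j=1}^J\big(\eta_{\alpha_{n,j}}(y/e_n-r_j)-\eta_{\alpha_{n,j}}(y/e_n)\big).$$
Their estimator also uses the mean. This is constant on (1.3), so its population value can be absorbed in the link.

With $a_i=(1-i\rho)/\gamma$ and $r_j>z_0$, the derivative $\partial R_n/\partial r_j$ converges, with all its derivatives, to
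$$2\Big(\tau_jr_j-r_j^{1-a_0}-(a_0-1)\sum_{i=1}^N\frac{\theta_i\,r_j^{1-a_i}}{a_i-1}\Big).$$
At $\theta=0$ this vanishes at $r_j=\tau_j^{-\gamma}$, where the Hessian is diagonal and positive. The generalized Vandermonde matrix $(r_j^{1-a_i})$ has rank $J$. Thus Assumption R holds with $d=J$.

The first coordinate of $r_n(\theta)$ is $t_n(\theta)$. By (2.1), every estimator of the tail moment formed from these $J$ expectiles and the mean has worst bias at least $CA_n^J$. In particular, with $J=2$ as in their data example, no correction reduces the bias below order $A_n^2$ uniformly over the Hall class.

## 4 Proof

For $\xi\in\mathbb R^N$, put
$$S[\xi](z)=\sum_{j=1}^N\xi_jz^{-a_j},\quad S_\theta(z)=z^{-a_0}+S[\theta](z),\quad f[\xi]=-S[\xi]',\quad f_\theta=-S_\theta' .$$
Then $\bar F_{n,\theta}(e_nz)=e_n^{-1/\gamma}S_\theta(z)$ for $z\ge z_0$. The expectile is the root in $r$ of $(1-\alpha)(\mathbb EY-r)+(2\alpha-1)\mathbb E(Y-r)_+$. Hence $(t_n,c_n)$ solves
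$$u_t(\theta):=\mu-t+b\int_t^\infty S_\theta(z)\,dz=0,\qquad v_{t,c}(\theta):=\int_t^\infty(z^k-c)f_\theta(z)\,dz=0, \tag{4.1}$$
with $\mu=\mu_n=1/((1-\gamma)e_n)$. The identity $t_n(0)=1$ gives $b=(1-\mu)(a_0-1)$.

So $n$ enters only through $\mu_n$, which converges to a point of $[0,1)$. The solution is analytic in $(\theta,\mu)$, and at $\theta=0$ it equals $(1,c_0)$ with $c_0=1/(1-k\gamma)$. In the lemmas, $\mu\in[0,1)$ is fixed and the solution is written $(t,c)$. Always $c>t^k$.

Let $u_t[\xi]$ and $v_{t,c}[\xi]$ be the linear parts of the affine maps in (4.1). With $\beta=1+bS_\theta(t)$, implicit differentiation gives
$$dt[\xi]=\frac{u_t[\xi]}{\beta},\qquad dc[\xi]=\frac{v_{t,c}[\xi]+(c-t^k)f_\theta(t)\,dt[\xi]}{S_\theta(t)}. \tag{4.2}$$
Define the linear forms
$$\ell_1=u_1[\cdot],\qquad \ell_2=v_{1,c_0}[\cdot],\qquad \ell_{3+i}(\xi)=S[\xi]^{(i)}(1)\quad(i\ge0).$$

**Lemma 4.1.** *If $k\ne1$, then $\ell_1,\dots,\ell_N$ is a basis of the dual space. If $k=1$, then $\ell_1,\ell_3,\dots,\ell_{N+1}$ is a basis, and $v_{t,c}[\xi]=u_t[\xi]/b+(t-c)S[\xi](t)$.*

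**Proof.** The $j$-th coefficients of $\ell_1$, $\ell_2$ and $\ell_{3+i}$ are the values at $a=a_j$ of $b/(a-1)$, of $k/(a-k)+1-c_0$, and of a polynomial of degree $i$. After denominators are cleared, a linear relation gives a polynomial of degree at most $N-1$ with $N$ roots. Hence the relation is trivial. The last identity follows from $z-c=(z-t)+(t-c)$. ∎

The level sets of a minimizer will take the following form. Let $E\subset\mathbb R^N$ be a subspace and $W=E^\perp$. Let $\Phi$ be real-valued and $\Psi$ be $W$-valued on an open subset of $E$. For $w\in W$, put
$$\theta(\sigma)=\theta_0+\nabla\Phi(\sigma),\qquad \xi_w(\sigma)=w-\nabla\langle\Psi(\sigma),w\rangle. \tag{4.3}$$
For each $\sigma$, the vectors $\xi_w(\sigma)$ form a complement of $E$. Evaluate $t$ and $c$ at $\theta(\sigma)$, and put
$$U_w=u_t[\xi_w],\qquad V_w=v_{t,c}[\xi_w],\qquad \Xi_w=S[\xi_w](t).$$
Let $\nu(\sigma)\in E$ represent the restriction of $u_t[\cdot]$ to $E$. By (4.2), $\nabla t=\nabla^2\Phi\,\nu/\beta$. Where $\langle\nu,\nabla t\rangle\ne0$, write $\partial$ for the derivative in the direction $\nu/\langle\nu,\nabla t\rangle$, so that $\partial t=1$.

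**Lemma 4.2.** *Suppose that at $\sigma$ the gradients in (4.3) are differentiable, possibly only relative to a set of full measure, with symmetric derivatives. Suppose also that $\langle\nu,\nabla t\rangle\ne0$. Then*
$$\partial\xi_w=\Xi_wQ+Z_w,\qquad \partial\Xi_w=\omega\,\Xi_w+\Lambda[Z_w]-\frac{\partial V_w}{c-t^k}, \tag{4.4}$$
*where*
$$Q=\frac{b\nabla t}{\langle\nu,\nabla t\rangle},\quad Z_w=\frac{\nabla U_w}{\langle\nu,\nabla t\rangle},\quad \Lambda[\xi]=S[\xi](t)+\frac{v_{t,c}[\xi]}{c-t^k},\quad \omega=\Lambda[Q]-\frac{\partial c}{c-t^k}.$$

**Proof.** Let $M=\nabla^2\langle\Psi,w\rangle$. Since $M$ is symmetric, $\nabla U_w=-M\nu-b\,\Xi_w\nabla t$. Also $\partial\xi_w=-M\nu/\langle\nu,\nabla t\rangle$. These give the first identity. For the second, eliminate $f[\xi_w](t)$ from
$$\partial V_w=v_{t,c}[\partial\xi_w]+(c-t^k)f[\xi_w](t)-\Xi_w\partial c,\qquad \partial\Xi_w=S[\partial\xi_w](t)-f[\xi_w](t). \qquad∎$$

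The next lemma is the source of the exponent $d$.

**Lemma 4.3.** *Let $\Phi,\Psi$ be smooth near $0$, with $\theta(0)=0$ and $\nabla^2\Phi(0)$ positive definite. If $\dim E=d<N_*$, then $U_w$ and $V_w$ cannot both be $O(|\sigma|^d)$ for every $w$.*

**Proof.** Suppose they are. Then $\ell_1$ and $\ell_2$ vanish on $W_0=\{\xi_w(0):w\in W\}$, which has codimension $d$. Since $\ell_1\ne0$, we have $\nu(0)\ne0$, and so $\langle\nu,\nabla t\rangle>0$ near $0$.

Follow the integral curve of $\partial$ through $0$, on which $t=1+\tau$ and $\sigma=O(\tau)$. There $Z_w$ and $\partial V_w$ are $O(\tau^{d-1})$. Take $w$ with $\Xi_w(0)=0$. The second equation in (4.4) and Gronwall's inequality give $\Xi_w=O(\tau^d)$. The first then gives $\xi_w=\xi_w(0)+O(\tau^d)$. Therefore
$$S[\xi_w(0)](1+\tau)=O(\tau^d).$$
Thus $\ell_1,\dots,\ell_{d+2}$ vanish on $W_0\cap\ker\ell_3$.

If $k\ne1$, these $d+2$ forms are independent, while the subspace has codimension at most $d+1$. If $k=1$, Lemma 4.1 shows that the subspace is $W_0$ itself, of codimension $d$, while the forms have rank $d+1$. Both cases are impossible. ∎

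For given $\theta,\xi$ and $c=c(\theta)$, put
$$D(z)=u_z(\theta)\,v_{z,c}[\xi]-u_z[\xi]\,v_{z,c}(\theta). \tag{4.5}$$

**Lemma 4.4.** *If $c$ is constant on a segment in $\Theta$, so is $t$.*

**Proof.** Let the segment pass through $\theta$ with direction $\xi\neq0$, and suppose that $t$ varies on it. By (4.1), $D$ vanishes on an interval. By analyticity it vanishes on $(z_0,\infty)$.

Let $j$ be the first index with $\xi_j\ne0$. As $z\to\infty$, the first product in (4.5) is asymptotic to $-\xi_ja_j(a_j-k)^{-1}z^{1+k-a_j}$. The second is $O(z^{1+k-a_j-a_0})$. This is a contradiction. ∎

The last lemma obtains (4.3) without smoothness. Let $H$ be finite and convex on an open ball $\Theta_0$. Call $(E,\theta_0,\sigma_0)$, with $\theta_0\in\Theta_0$ and $\sigma_0\in E$, *exposing* if
$$s\mapsto\langle\sigma_0,s\rangle-H(\theta_0+s),\qquad s\in E,\ \theta_0+s\in\Theta_0,$$
has its only maximum at $0$. The choice $E=\{0\}$ is always exposing.

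**Lemma 4.5.** *Let $(E,\theta_0,\sigma_0)$ be exposing with $\dim E$ maximal. On a ball $\Omega\subset E$ about $\sigma_0$, there are a convex $\Phi$ and a locally Lipschitz $\Psi$ with these properties.*

*(i) For $\sigma\in\Omega$, maximizers of $\langle\sigma,s\rangle-H(\theta_0+s)$ exist, and they tend to $0$ as $\sigma\to\sigma_0$.*

*(ii) For $\sigma$ in a set $\mathcal D\subset\Omega$ of full measure, the maximizer is $\nabla\Phi(\sigma)$, the differentiability hypothesis of Lemma 4.2 holds, and $H(\theta(\sigma)+\xi_w(\sigma))$ is affine in $w$ near $0$.*

**Proof.** Take a small closed ball $B\subset E$ about $0$, and put
$$G(\sigma,w)=\max_{s\in B}\{\langle\sigma,s\rangle-H(\theta_0+s+w)\}.$$
By compactness, the maximizers tend to $0$ as $(\sigma,w)\to(\sigma_0,0)$. On a product of small balls they are therefore interior to $B$, and hence global by concavity. This proves (i). The function $G$ is continuous, convex in $\sigma$ and concave in $w$. As a function of $\sigma$, it is differentiable exactly where the maximizer is unique, and its gradient is then the maximizer.

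Suppose that $G(\sigma_1,\cdot)$ is not affine on a segment $[w_0,w_0+w_1]$. Choose $\lambda_1$ so that $G(\sigma_1,w_0+yw_1)+\lambda_1y$ has equal values at $y=0$ and $y=1$. Its value at $y=1/2$ is larger. For $(\sigma,\lambda)$ near $(\sigma_1,\lambda_1)$, the maximum of
$$\langle\sigma,s\rangle+\lambda y-H(\theta_0+s+w_0+yw_1)$$
over $B\times[0,1]$ is thus attained only in the interior. This maximum is convex in $(\sigma,\lambda)$, so it is differentiable at some such point. There the maximizer is unique. This gives an exposing triple with subspace $E\oplus\mathbb Rw_1$, contrary to maximality.

Hence $G(\sigma,w)=\Phi(\sigma)-\langle\Psi(\sigma),w\rangle$. Convexity in $\sigma$ shows that $\Phi$ is convex and that the components of $\Psi$ are differences of convex functions. By Alexandrov's theorem, the gradient of a finite convex function is almost everywhere differentiable relative to its domain, with symmetric derivative (Rockafellar and Wets, 1998, Theorem 13.51). Let $\mathcal D$ be the set where this holds for all the convex functions involved.

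For $\sigma\in\mathcal D$, the maximizer is $s=\nabla\Phi-\nabla\langle\Psi,w\rangle$. The value of $H$ at $\theta_0+s+w$ is $\langle\sigma,s\rangle-G(\sigma,w)$, which is affine in $w$. ∎

**Proof of Theorem 2.1.** Write $R(r,\theta)=R(r,0)-\langle P(r),\theta\rangle$, and let $E$ be the range of the derivative of $P$ at $r_*$. By Assumption R, $\dim E=d$, and the projection $\sigma$ of $P(r)$ on $E$ is a local coordinate. For $\theta=s+w\in E\oplus W$, we can therefore write
$$R=\Phi(\sigma)-\langle\sigma,s\rangle-\langle\Psi(\sigma),w\rangle, \tag{4.6}$$
with $\nabla\Phi(0)=0$ and $\nabla^2\Phi(0)$ positive definite. The point $\sigma$ is critical exactly when $\theta=\theta(\sigma)+\xi_w(\sigma)$, with $\theta_0=0$. Taking $\mu=\lim\mu_n$, put
$$\Delta(\sigma,w)=(t,c)\big(\theta(\sigma)+\xi_w(\sigma)\big)-(t,c)\big(\theta(\sigma)\big).$$

Apply the same construction to $R_n$, with the same $E$ and with $\sigma$ centred at $r_n(0)$. It gives functions $\Delta_n$ that converge to $\Delta$ with all derivatives. The two parameters compared in $\Delta_n$ have the same value of $r_n$, and their norms are $O(|(\sigma,w)|)$. Every link errs by at least $|\Delta_n|/2$ at one of them.

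Suppose that a component of $\Delta$ has a nonzero Taylor coefficient of degree at most $m$. The corresponding coefficient of $\Delta_n$ stays away from zero. Norms on polynomials of degree at most $m$ are equivalent, and the Taylor remainders are uniformly $O(\varepsilon^{m+1})$. So the supremum of that component of $\Delta_n$ over the ball of radius $\varepsilon$ is at least a constant times $\varepsilon^m$. It remains to find such coefficients.

If $\Delta=O(|(\sigma,w)|^{d+1})$, then differentiation in $w$ and (4.2) give $U_w,V_w=O(|\sigma|^d)$. This contradicts Lemma 4.3, and (2.1) follows.

For (2.2), suppose that the second component satisfies $\Delta_2=O(|(\sigma,w)|^m)$ with $m=d^2+2$. Then $dc[\xi_w]=O(|\sigma|^d)$. By (4.2) and Lemma 4.3, the vectors $w$ with $U_w=O(|\sigma|^d)$ form a proper subspace. Fix $w$ outside it, so that $U_w$ vanishes to order at most $d-1$ at $0$.

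Write $\theta=\theta(\sigma)$ and $\xi=\xi_w(\sigma)$. Define smooth functions $B_1,B_2,B_3$ of $(\sigma,\tau)$ by
$$u_{t+\tau}(\theta)=-\tau B_1,\qquad u_{t+\tau}[\xi]=U_w+\tau B_2,\qquad v_{t+\tau,c}(\theta)=\tau B_3 .$$
Here $B_1>0$. For a small scalar $y$, take $\tau=t(\theta+y\xi)-t(\theta)$. Equation (4.1) reads $\tau B_1=y\,u_{t+\tau}[\xi]$. Hence $\tau=y'U_w$, where $y'=y/(B_1-yB_2)$, and $(\sigma,y)\mapsto(\sigma,y')$ is a local diffeomorphism.

The smooth function $\tilde D(\tau)=D(t+\tau)/\tau$ equals $-B_1v_{t+\tau,c}[\xi]-B_3u_{t+\tau}[\xi]$. Therefore
$$y\tilde D(\tau)=-B_1\,v_{t+\tau,c}(\theta+y\xi)=-B_1S_{\theta+y\xi}(t+\tau)\,\Delta_2(\sigma,yw).$$
It follows that $y'\tilde D(y'U_w)=O(|(\sigma,y')|^m)$. Comparing coefficients of $y'^j$ gives
$$D^{(j)}(t)\,U_w^{j-1}=O(|\sigma|^{m-j}).$$
For $j\le d+1$ we have $m-j>d(d-1)\ge(j-1)(d-1)$. So $D^{(j)}(t)=0$ at $\sigma=0$.

At $\theta=0$, the derivative $D^{(j)}(1)$ is a linear form $D_j$ in $\xi$. By linearity, $D_1,\dots,D_{d+1}$ vanish on all of $\{\xi_w(0):w\in W\}$, which has codimension $d$. But Leibniz's rule gives
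$$D_1=-\beta\ell_2-(c_0-1)a_0\ell_1,\qquad D_j\equiv j\beta(c_0-1)\ell_{j+2}\pmod{\ell_1,\dots,\ell_{j+1}}\quad(j\ge2).$$
Since $d<N_*-1$, Lemma 4.1 shows that these $d+1$ forms are independent. This contradiction proves (2.2). ∎

**Proof of Theorem 2.2.** Choose $z_0<z_1<\dots<z_N$. The matrix $(z_i^{-a_j})$ is invertible. Let $T_n(y)$ be its inverse applied to the vector
$$\big(e_n^{1/\gamma}\mathbb I_{\{y>e_nz_i\}}-z_i^{-a_0}\big)_{i\le N}.$$
Then $\mathbb E_{n,\theta}T_n(Y)=\theta$. So any function $R_n(r,\theta)$ that is affine in $\theta$ is the expectation of the loss $L_n(r,y)=R_n(r,T_n(y))$, which is bounded in $y$. We construct $R_n$.

In the basis of Lemma 4.1, let $\Pi$ keep the coordinates $\ell_j$ with $j\le d+1$ and set the others to zero. It is the identity if $d=N_*$. The forms $\ell_1,\dots,\ell_{d+1}$ vanish at $\delta=\theta-\Pi\theta$. Thus $S[\delta](z)=O(|\theta||z-1|^{d-1})$ and $f[\delta](z)=O(|\theta||z-1|^{d-2})$ near $z=1$.

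At $(t,c)=(t,c)(\Pi\theta)=(1,c_0)+O(|\theta|)$, both $u_t[\delta]$ and $v_{t,c}[\delta]$ are consequently $O(|\theta|^d)$. The Jacobian of (4.1) in $(t,c)$ is invertible, so
$$(t,c)(\theta)=(t,c)(\Pi\theta)+O(|\theta|^d),$$
uniformly for $\mu$ near its limit. It suffices to recover $(t,c)(\Pi\theta)$ exactly.

If $k=1$, take $R_n=|r|^2/2-\langle r,(\ell_1,\ell_3,\dots,\ell_{d+1})(\theta)\rangle$. Its minimizer determines $\Pi\theta$.

If $k\ne1$, work in the range of $\Pi$, which has dimension $d+1$. Let $E$ be the kernel of $\ell_3$ in this space. Let $w_0$ have coordinate $\ell_3$ equal to $1$ and all other coordinates zero. We seek scalar functions $\Phi,\Psi$ on $E$ such that
$$u_t[w_0-\nabla\Psi]=0,\qquad v_{t,c}[w_0-\nabla\Psi]=0,\qquad\text{where }(t,c)=(t,c)(\nabla\Phi). \tag{4.7}$$
These equations hold at $\nabla\Phi=\nabla\Psi=0$. By (4.2), their linear parts there are, up to sign,
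$$\ell_1(\nabla\Psi)+\lambda\ell_1(\nabla\Phi),\qquad \ell_2(\nabla\Psi)+\ell_2(\nabla\Phi)+\kappa\ell_1(\nabla\Phi),$$
where $\lambda=b/(1+b)<1$ and $\kappa$ is analytic in $\mu$.

Use $\ell_1,\ \ell_2+\kappa(1-\lambda)^{-1}\ell_1,\ \ell_4,\dots,\ell_{d+1}$ as orthonormal coordinates $\sigma_1,\dots,\sigma_d$ on $E$. Add $\kappa/(1-\lambda)$ times the first equation to the second. Then (4.7) becomes
$$\frac{\partial(\Psi+\lambda\Phi)}{\partial\sigma_1}=Q_1,\qquad \frac{\partial(\Psi+\Phi)}{\partial\sigma_2}=Q_2, \tag{4.8}$$
where $Q_1,Q_2$ are analytic in $(\nabla\Phi,\nabla\Psi,\mu)$ and vanish to second order in the gradients. Since $\lambda\ne1$, we may take $\Psi+\lambda\Phi$ and $\Psi+\Phi$ as unknowns. The implicit function theorem then solves (4.8) for their derivatives normal to the hyperplane $\sigma_1+\sigma_2=0$. On this hyperplane, prescribe the values of
$$\Phi^0=|\sigma|^2/2,\qquad \Psi^0=-(\lambda\sigma_1^2+\sigma_2^2)/2 .$$

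The Cauchy–Kovalevskaya theorem states that an analytic first-order system, solved for the normal derivatives and given analytic data, has a unique local analytic solution (Courant and Hilbert, 1962, Chapter I, §7). Treating $\mu$ as one more independent variable, we obtain $\Phi,\Psi$ analytic in $(\sigma,\mu)$. The pair $(\Phi^0,\Psi^0)$ solves (4.8) up to $O(|\sigma|^2)$, and the Taylor coefficients of the solution are determined recursively. Hence $(\Phi,\Psi)=(\Phi^0,\Psi^0)+O(|\sigma|^3)$.

Write $\Pi\theta=s+yw_0$ with $s\in E$. At $\mu=\mu_n$, define
$$R_n(\sigma,\theta)=\Phi(\sigma)-\langle\sigma,s\rangle-y\Psi(\sigma),\qquad \psi_n(\sigma)=(t,c)(\nabla\Phi(\sigma)).$$
Assumption R holds. For small $\theta$, the function $R_n(\cdot,\theta)$ is strongly convex on a fixed small ball and has an interior minimizer. At that minimizer, $\Pi\theta=\nabla\Phi+y(w_0-\nabla\Psi)$. By (4.1) and (4.7), $(t,c)(\Pi\theta)=\psi_n(\sigma)$. ∎

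**Proof of Corollary 2.1.** In (i), the two random sequences differ by $q_n$ times the bias, which is deterministic. Both have centred normal limits, so this difference tends to zero. Choose $\theta_n$ that nearly attains the supremum in (2.1) with $\varepsilon=A_n$. Then $q_nA_n^d\to0$.

For (ii), let $\hat\theta_n$ be the kernel-weighted average of the $T_n(Y_i)$. The criterion in (1.2) is proportional to $R_n(r,\hat\theta_n)$. The normalized weights $\pi_i$ satisfy $\max_i\pi_i=O_{\mathbb P}(1/(nh_n^p))$, and $nh_n^p\sum_i\pi_i^2$ converges in probability to a constant. Moreover, $(1-\alpha_n)\operatorname{Cov}T_n(Y)$ converges, and $|T_n|=O(1/(1-\alpha_n))$.

Lindeberg's theorem, applied conditionally on the covariates, gives a centred normal limit for $q_n(\hat\theta_n-\theta_n)$. With probability tending to one, $\hat r_n=r_n(\hat\theta_n)$. The maps $\psi_n\circ r_n$ converge in $C^1$ near $0$. The delta method and Theorem 2.2 now give (2.3). ∎

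**Proof of Theorem 2.3.** The last assertion follows from Theorem 2.2, with $I=\nabla_rL$. For the lower bound, suppose that $d<N_*$. Write $R(r,\theta)=\mathbb E_\theta L(r,Y)$, and let $H(\theta)=-\min_rR(r,\theta)$, which is convex.

*Step 1: segments on which $H$ is affine.* On such a segment, the minimizer at the midpoint is optimal throughout. So $\Gamma$ and $c$ are constant there, and so is $t$ by Lemma 4.4.

We claim that every subspace $E$ of dimension $d+1$ contains the direction of such a segment centred at any given $\theta$. The level sets of $\Gamma$ are convex and $H$ is affine on them, so it suffices to find a segment on which $\Gamma$ is constant.

- Under (a), apply the Borsuk–Ulam theorem to $\Gamma$ on a small sphere in $\theta+E$.
- Under (b), the level set through $\theta$ is cut out by $d$ affine equations.
- Under (c), write $\theta$ as the barycentre of a simplex in $\Theta_0$ with vertices $\theta^0,\dots,\theta^N$. The subdifferential sum rule gives subgradients $g_i$ of $R(\cdot,\theta^i)$ at $\Gamma(\theta)$ with $\sum g_i=0$. Every mixture $\sum\lambda_i\theta^i$ with $\sum\lambda_ig_i=0$ has the same minimizer, and these are again $d$ affine equations.

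Hence every exposing triple has $\dim E\le d$.

Now put $H_1(\theta)=\int_1^{t(\theta)}u_z(\theta)\,dz$. Since $\partial u_z/\partial z\le-1$,
$$H_1(\theta')\ge\int_1^{t(\theta)}u_z(\theta')\,dz+\tfrac12\big(t(\theta')-t(\theta)\big)^2 .$$
Thus $H_1$ is smooth and convex, is affine on the level sets of $t$, and satisfies
$$\langle\nabla H_1(\theta)-\nabla H_1(\theta'),\theta-\theta'\rangle\ge\big(t(\theta)-t(\theta')\big)^2 .$$
Replace $H$ by $H+H_1$. This does not change the segments on which $H$ is affine, so the preceding conclusions still hold.

*Step 2: the expectile varies on a set of positive measure.* Take an exposing triple of maximal dimension and apply Lemma 4.5. By Step 1, $U_w=V_w=0$ on $\mathcal D$. Let $\sigma\to\sigma_0$ within $\mathcal D$. Since $\Psi$ is locally Lipschitz, a subsequence of the complements $\{\xi_w(\sigma)\}$ converges to a complement of $E$. The nonzero form $u_{t(\theta_0)}[\cdot]$ vanishes on it. So the restriction of this form to $E$ is represented by some $\nu_0\ne0$.

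The numbers $\lambda\ge0$ for which $0$ maximizes $\langle\sigma_0+\lambda\nu_0,s\rangle-H(\theta_0+s)$ form a compact interval $[0,\lambda_*]$. Suppose that $s\neq0$ is another maximizer at $\lambda_*$. Then $H$ is affine between $\theta_0$ and $\theta_0+s$, so $t$ is constant there and $\langle\nu_0,s\rangle=0$. This makes $s$ a maximizer at $\lambda=0$, which is impossible.

We may therefore replace $\sigma_0$ by $\sigma_0+\lambda_*\nu_0$ and apply Lemma 4.5 again. Now, for small $\lambda>0$, a maximizer $s$ at $\sigma_0+\lambda\nu_0$ is strictly better than $0$. This forces $\langle\nu_0,s\rangle>0$, and hence $t(\theta_0+s)\ne t(\theta_0)$.

For maximizers $s,s'$ at $\sigma,\sigma'\in\Omega$, the term $H_1$ gives
$$\big(t(\theta_0+s)-t(\theta_0+s')\big)^2\le\langle\sigma-\sigma',s-s'\rangle .$$
So $t$ is a well-defined continuous function of $\sigma\in\Omega$, and we have just seen that it is not constant. Along a line with direction $\sigma_1$, the quantity $\langle\sigma_1,s\rangle$ is monotone and bounded. The Cauchy–Schwarz inequality then shows that $t$ is absolutely continuous on the line.

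It follows that $\nabla t=\nabla^2\Phi\,\nu/\beta$ is nonzero on a set $\Omega_1\subset\mathcal D$ of positive measure. Since $\nabla^2\Phi$ is positive semidefinite, $\langle\nu,\nabla t\rangle>0$ on $\Omega_1$.

*Step 3: the contradiction.* A function that vanishes on a measurable set has zero derivative at every density point of that set where it is differentiable. Since $U_w=V_w=0$, (4.4) therefore reduces to
$$\partial\xi_w=\Xi_wQ,\qquad \partial\Xi_w=\omega\,\Xi_w\qquad\text{a.e. on }\Omega_1. \tag{4.9}$$
We construct a nonzero vector $\zeta(\sigma)$ such that, on a set of positive measure,
$$S[\zeta](t)=0,\qquad \partial\zeta=0. \tag{4.10}$$

Fix a nonzero $w\in W$. If $\Xi_w=0$ a.e. on $\Omega_1$, take $\zeta=\xi_w$. By Lemma 4.1, this is always the case when $k=1$. Otherwise $k\ne1$, so $\dim W\ge N-d\ge2$. Take $w'$ independent of $w$, and on $\Omega_1\cap\{\Xi_w\ne0\}$ put
$$\zeta=\xi_{w'}-(\Xi_{w'}/\Xi_w)\,\xi_w .$$
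By (4.9), $\partial(\Xi_{w'}/\Xi_w)=0$, and then $\partial\zeta=0$. So (4.10) holds in both cases.

Since $\partial\zeta=0$ and $\partial t=1$, applying $\partial$ to $S[\zeta]^{(j)}(t)$ gives $S[\zeta]^{(j+1)}(t)$. By induction, all derivatives of $S[\zeta]$ vanish at $t$, almost everywhere on the set in (4.10). Analyticity gives $\zeta=0$. But the component of $\zeta$ in $W$ is nonzero. This contradiction proves $d\ge N_*$. ∎
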